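\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\xs}{x_*}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Anisotropic Gaussian Smoothing Minimizes Perturbed Star-Convex Functions with Nearly Linearly Many Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anisotropic Gaussian smoothing lets an optimization method choose a new smoothing matrix for every gradient that it computes. We determine, up to logarithmic factors, how many such gradients are needed to minimize a star-convex function on $\R^d$ to high accuracy, and how inaccurate they may be. Assume that the star center has norm at most $R$ and that $\|\nabla f(x)\|\le M(1+\|x\|/R)$, and let $L=\log(3d(1+MR/\eps))$. We give a randomized rule for choosing points and smoothing matrices that reaches accuracy $\eps$ with $O(dL^2)$ smoothed gradients. It tolerates an arbitrary measurable perturbation of the objective of size $c\eps/(dL^{5/2})$. More generally, each gradient may have an error of this size in the norm given by its smoothing matrix. In this error model, both bounds are optimal up to logarithmic factors, and every isotropic method needs $\Omega(d^2/\log d)$ gradients on a class of convex problems for which our rule needs $O(d\log^2d)$. For convex Lipschitz functions, a Monte Carlo version uses a nearly optimal $O(d^2L^3)$ function values and tolerates perturbations of size $c\eps/(d^{3/2}L^{9/2})$. These are bounds on oracle calls. The rule solves non-convex auxiliary problems, and we do not know how to run it in polynomial time.
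\end{abstract}

\section{Introduction}

A small fluctuation added to a well-behaved function can create local minima everywhere and make its gradient useless. Gaussian smoothing is a common remedy. For a symmetric positive definite matrix $\Sigma$ and a standard Gaussian vector $u$, put
\begin{equation}\label{eqn:smoothing}
f_\Sigma(x)=\E f(x+\Sigma u),\qquad\text{so that}\qquad
\nabla f_\Sigma(x)=\Sigma^{-1}\E\big[f(x+\Sigma u)\,u\big].
\end{equation}
Starnes, Zhang, Reshniak and Webster~\cite{ags} proposed anisotropic Gaussian smoothing (AGS), in which step $t$ of a gradient method uses $\nabla f_{\Sigma_t}$ and the matrices $\Sigma_t$ are unrestricted. (Their matrices are $\sqrt2$ times ours.) In their bounds smoothing appears only as a cost, and they leave open how the choice of matrices affects performance. We ask what the best choice achieves, and whether isotropic smoothing, $\Sigma_t=\sigma_tI_d$, can match it.

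We consider the problem $\min_{x\in\R^d}f(x)$ for $f$ in the following class $\mathcal F(M,R)$. The function is locally Lipschitz, it attains its minimum $f_*$ at a point $\xs$ with $\|\xs\|\le R$, and
\begin{equation}\label{eqn:class}
f\big(\xs+\tau(x-\xs)\big)-f_*\le\tau\big(f(x)-f_*\big)\quad(0\le\tau\le1),
\qquad
\|\nabla f(x)\|\le M\Big(1+\frac{\|x\|}{R}\Big)\ \text{ a.e.}
\end{equation}
The first condition is star-convexity. It holds for all convex functions and for many non-convex ones.

A \emph{$\delta$-accurate oracle} answers a query $(x,\Sigma)$ with a vector $\hat g$ such that
\begin{equation}\label{eqn:oracle}
\big\|\Sigma\big(\hat g-\nabla f_\Sigma(x)\big)\big\|\le\delta .
\end{equation}
The error may be random or adversarial. This norm is the natural one, since \eqref{eqn:smoothing} and the Cauchy--Schwarz inequality give, for any measurable $k$ of polynomial growth,
\begin{equation}\label{eqn:error}
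\|\Sigma\nabla k_\Sigma(x)\|\le\big(\E\,k(x+\Sigma u)^2\big)^{1/2}.
\end{equation}
In particular, if the objective that we can access is a measurable function $\tilde f$ with $|\tilde f-f|\le\delta$, then $\nabla\tilde f_\Sigma$ is a $\delta$-accurate oracle for $f$. Such an $\tilde f$ can be discontinuous and can have a dense set of local minima. The error of a Monte Carlo estimate of \eqref{eqn:smoothing} carries the same factor $\Sigma^{-1}$.

Throughout, $\eps$ is the target accuracy and
\[
L=\log\big(3d(1+MR/\eps)\big).
\]
Our main result, Theorem~\ref{thm:main}, is that $O(dL^2)$ calls suffice whenever $\delta\le c\eps/(dL^{5/2})$. Up to logarithms, this is the number of \emph{exact} gradients needed for a convex quadratic. The error level is also nearly optimal, since no polynomial number of calls can overcome errors much larger than $\eps\log(d)/d$ (Theorem~\ref{thm:noise}). Isotropic smoothing cannot match the result: it can require $\Omega(d^2/\log d)$ calls even for convex $f$ (Theorem~\ref{thm:iso}). Finally, Theorem~\ref{thm:values} gives a version for convex functions that uses only values of $\tilde f$. All of these results count oracle calls and place no limit on the computation between calls.

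We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_A^2=v\cdot Av$, $\B$ for the closed unit ball, $a_+=\max(a,0)$, and $[T]=\{1,\dots,T\}$. The letters $u$ and $z$, with any decoration, denote independent standard Gaussian vectors. The letters $c$ and $C$ denote positive absolute constants.

\subsection{Related Works}

Isotropic smoothing is analyzed in~\cite{duchi,nesterov}. Rules that adapt a full covariance matrix include covariance matrix adaptation~\cite{hansen}, which is used in the experiments of~\cite{ags}, and the methods of~\cite{reifenstein,espersp}. The Gaussian online Newton methods for bandit convex optimization~\cite{lattimore,bakhtiari} do so as well. They address stochastic or changing losses, and their bounds are polynomial in $1/\eps$.

The closest work is that of Lee and Valiant~\cite{leevaliant}, who minimize measurable star-convex functions in polynomial time. They obtain cuts from an anisotropic Gaussian smoothing of the logarithm of the objective, and our use of a Gaussian with a random Gaussian center follows them. Their cuts drive the ellipsoid method, whose iteration bound is quadratic in $d$. They assume no continuity, whereas we need the gradient bound in \eqref{eqn:class} for the unperturbed function.

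For convex functions perturbed by $\eps/d$, Belloni, Liang, Narayanan and Rakhlin~\cite{belloni} use $\tilde O(d^{4.5})$ function values. Essentially no larger perturbation can be tolerated~\cite{risteski}, and Theorem~\ref{thm:noise} adapts the hidden direction argument of~\cite{risteski,singer} to smoothed gradients. Lee, Sidford and Vempala~\cite{lsv} use $\tilde O(d^2)$ values, which must be accurate to an inverse polynomial in $d$ and $MR/\eps$. A nearly quadratic number is necessary even with exact values~\cite{zhang}; see also~\cite{vempala}. Feldman, Guzm\'an and Vempala~\cite{feldman} run the center-of-gravity method with gradient errors of order $\eps/d$, measured in a norm adapted to the current body. Their gradients are not smoothed, so they do not face the bias that is the main difficulty here.

Our proof uses the position of Lewis~\cite{lewis} and the perturbed leader of~\cite{kalai}, in the Gaussian form of~\cite{abernethy}. Lemma~\ref{lem:leader}(a) is a variant of the monotonicity argument of Suggala and Netrapalli~\cite{suggala}. Lemma~\ref{lem:laplace} restricts polynomials to random circles, as Kane does in~\cite{kane}. The hidden kernel in Theorem~\ref{thm:iso} is modeled on~\cite{marsden}.

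\section{Background and preliminary results}

A smoothed gradient taken near a point $m$ gives an approximate cutting plane with two errors. The oracle error contributes up to $\delta\|\Sigma^{-1}(\xs-m)\|$, which is small only if $\Sigma$ is large. The smoothing bias is small only if $\Sigma$ is small. To tolerate $\delta\approx\eps/d$ we must therefore keep $\|\Sigma^{-1}(\xs-m)\|$ of order $d$ while controlling the bias. As motivation, consider the center-of-gravity method on a body with covariance $I_d$. A ball permits smoothing only at radius about $d^{-1/2}$, while a simplex has vertices at distance about $d$. A radius chosen from the covariance alone thus gives $d^{3/2}$ instead of $d$.

We replace the body by a distribution of candidate minimizers that gives extra weight to distant candidates. The first lemma turns any such distribution into a smoothing matrix. The proofs for this section are in Appendix~\ref{app:background}.

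\begin{lem}\label{lem:lewis}
Let $\mu$ be a finite measure on $\R^d$ with $S=\int\|y\|\,d\mu<\infty$. Suppose that
\[
N(g)=\int|g\cdot y|\,d\mu(y)
\]
satisfies $N(g)\ge\varrho\|g\|$ for some $\varrho>0$. There is a positive definite $\Sigma$ with the following properties.
\begin{enumerate}[(a)]
\item $\int\|\Sigma^{-1}y\|\,d\mu=d$, and $\|\Sigma g\|\le N(g)\le d\|\Sigma g\|$ for all $g$. In particular $\|\Sigma\|\le S$.
\item $W(z)=\sup_{g\ne0}|g\cdot\Sigma z|/N(g)$ satisfies $\E W(z)\le\kappa+Se^{-\kappa^2/2}/\varrho$ for every $\kappa>0$.
\end{enumerate}
\end{lem}

The supremum in (b) matters because the gradient at $m+\Sigma z$ depends on $z$.

Our distribution will be the law of the minimizer of a randomly tilted function. The next lemma shows that this law is stable. It does not assume convexity.

\begin{lem}\label{lem:leader}
Let $U:\B\to\R$ be continuous. Let $X(w)$ be a measurable choice of minimizer of $U(x)-w\cdot x$ over $\B$, and let $V(w)$ be the minimum. For $v\in\R^d$ put $D_v(w)=v\cdot\big(X(w+v)-X(w-v)\big)$.
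\begin{enumerate}[(a)]
\item For all $x\in\B$,
\[
U(x)-w\cdot x\ge V(w)+|v\cdot(x-X(w))|-D_v(w).
\]
\item Let $w\sim\mathcal N(0,G)$ with $G$ positive definite, and let $s=\|v\|_{G^{-1}}$. For all $m\in\B$ and $\kappa>0$,
\[
\E D_v(w)\le e^{\kappa s}\Big(2\kappa s\,\E|v\cdot(X(w)-m)|+4\|v\|e^{-\kappa^2/2}\Big).
\]
\end{enumerate}
\end{lem}

The smoothing bias contains a Laplacian, which the oracle does not report and which has no fixed sign when $f$ is not convex. The last lemma controls it by the gradient at the same point, with no dependence on the dimension.

\begin{lem}\label{lem:laplace}
Let $\E F(z)^2\le e^{2B}$ with $B\ge1$, and put $\psi(z)=\E_uF\big((z+u)/\sqrt2\big)$. Then
\[
\E\,\frac{|\Delta\psi(z)-z\cdot\nabla\psi(z)|}{1+\|\nabla\psi(z)\|}\le CB^{5/2}.
\]
\end{lem}

\section{Anisotropic Gaussian smoothing cutting plane method}

We rescale $x$ and $f$ so that $R=\eps=1$. This leaves $L$ unchanged and replaces $\delta$ by $\delta/\eps$. Our method, AGS-CP, is Algorithm~\ref{alg:cp}. Its parameters are
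\begin{equation}\label{eqn:parameters}
r=\tfrac14\theta e^{-L},\qquad \kappa=C_1\sqrt L,\qquad \lambda=\theta/\kappa,\qquad \beta=2\theta\lambda,\qquad T=\lceil C_2dL^2\rceil .
\end{equation}
Here $\theta$ is a small absolute constant, $C_1$ is large in terms of $\theta$, and $C_2$ is large in terms of both.

\begin{algorithm}[tb]
\caption{Anisotropic Gaussian Smoothing Cutting Plane Method (AGS-CP)}\label{alg:cp}
\begin{algorithmic}[1]
\Require the parameters \eqref{eqn:parameters} and a routine \textsc{Cut}
\State $U_1=0$ on $\B$, \ $G_1=I_d$
\For{$t=1\to T$}
\State Let $\pi_t$ be the law of $\argmin_{x\in\B}\{U_t(x)-w\cdot x\}$ for $w\sim\mathcal N(0,G_t)$, and let $m_t$ be its mean
\State Let $\mu_t$ be the sum of the measures $\pi_t$ translated by $-m_t$ and $\mathcal N(0,G_t^{-1}+r^2I_d)$
\State Let $\Sigma_t$ and $N_t$ be the matrix and the norm that Lemma~\ref{lem:lewis} assigns to $\mu_t$
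\State $(\hat g_t,s_t,p_t)=\textsc{Cut}(m_t,\Sigma_t)$
\State $\omega_t=1/\big(1+s_t+N_t(\hat g_t)\big)$, \ $g_t=\lambda\omega_t\hat g_t$, \ $G_{t+1}=G_t+g_tg_t^\top$
\State $U_{t+1}(x)=U_t(x)+g_t\cdot(x-m_t)+\frac12|g_t\cdot(x-m_t)|-\frac\beta d\|\Sigma_t^{-1}(x-m_t)\|$
\EndFor
\State \Return $p_\tau$ with $\tau$ uniform on $[T]$
\end{algorithmic}
\end{algorithm}

The routine \textsc{Cut} returns a gradient estimate $\hat g$, a damping term $s\ge0$, and a candidate point $p$. In this section it makes a single oracle call. With $\sigma=c_1L^{-5/2}$ for a small constant $c_1$, it sets
\begin{equation}\label{eqn:cut}
x=m+\sigma\Sigma z,\qquad \hat g=\text{the answer to the query }(x,\sigma\Sigma),\qquad s=0,\qquad p=x+\sigma\Sigma u .
\end{equation}

The two terms containing $g_t$ in the update of $U_t$ form a soft cut. The last term is a reward for candidates that the current Gaussian covers poorly. For $\xs$, this reward offsets the oracle error, however large $\|\Sigma_t^{-1}(\xs-m_t)\|$ is. For a sample of $\pi_t$, it averages at most $\beta$ by Lemma~\ref{lem:lewis}(a). The reward is concave in $x$, and it is the only source of non-convexity in $U_t$.

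\begin{thm}\label{thm:main}
Let $f\in\mathcal F(M,R)$ be accessed through a $\delta$-accurate oracle with
\[
\delta\le\frac{c\,\eps}{d\,L^{5/2}} .
\]
Then AGS-CP with the routine \eqref{eqn:cut} makes $O(dL^2)$ oracle calls, and its output $p$ satisfies $f(p)-f_*\le\eps$ with probability at least $0.9$.
\end{thm}

The proof is in Appendix~\ref{app:main}. By \eqref{eqn:error}, the theorem applies to the smoothed gradients of any measurable $\tilde f$ with $|\tilde f-f|\le\delta$. The output is then within $\eps+2\delta$ of the global infimum of $\tilde f$, whatever local minima $\tilde f$ has. The ratio $MR/\eps$ affects both the number of calls and the permitted ratio $\delta/\eps$ only through its logarithm.

\section{Limits of Gaussian smoothing}

Braverman, Hazan, Simchowitz and Woodworth~\cite{braverman} proved that a randomized algorithm needs $d/\operatorname{polylog}(d)$ exact gradients to minimize convex quadratics of polynomial condition number to inverse polynomial relative accuracy. Such problems lie in our class with $L=O(\log d)$, and $\nabla f_\Sigma=\nabla f$ for a quadratic. Hence the number of calls in Theorem~\ref{thm:main} is optimal up to logarithmic factors, even when $\delta=0$. The error level is nearly optimal too.

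\begin{thm}\label{thm:noise}
Let $0<\delta\le1/2$, and consider a randomized algorithm that makes $T$ calls with arbitrary smoothing matrices. There are a convex $(12/\delta)$-Lipschitz function $f$ with a minimizer in $\B$ and a $\delta$-accurate oracle for which the output $p$ satisfies
\[
\Pp\big(f(p)-f_*\le1/2\big)\le48(T+1)\,\delta^{-4}e^{-d\delta/8}.
\]
\end{thm}

Thus polynomially many calls can suffice only if $\delta/\eps=O(\log(d)/d)$. The next theorem shows that anisotropy is needed for Theorem~\ref{thm:main}.

\begin{thm}\label{thm:iso}
Let $0<\delta<1$ and let $d$ be sufficiently large. There is $M\le(d/\delta)^C$ with the following property. Consider a randomized algorithm that makes at most $cd^2/\log(d/\delta)$ calls, each with a smoothing matrix that is a multiple of $I_d$. There are a convex $M$-Lipschitz function $f$ with a minimizer in $\B$ and a $\delta$-accurate randomized oracle for which the output satisfies $\Pp(f(p)-f_*\le1/2)\le0.1$.
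\end{thm}

The algorithm may choose its points and radii adaptively and may compute without limit. For $\delta=d^{-2}$ and large $d$, it needs $\Omega(d^2/\log d)$ calls on problems that AGS-CP solves with $O(d\log^2d)$. Both theorems use the freedom of the oracle in \eqref{eqn:oracle}. We do not claim them for smoothed gradients of a perturbed function that are computed with infinite precision. Their proofs are in Appendix~\ref{app:lower}.

\section{Zero-order implementation}

We now assume that only values of $\tilde f$ are available and that $f$ is convex. Algorithm~\ref{alg:values} replaces \eqref{eqn:cut}. It applies the central difference Monte Carlo estimate of \eqref{eqn:smoothing} several times, each time using the previous estimate as a control variate. It also measures second differences, so that the step is damped when the point is close to a kink. Its parameters are
\begin{equation}\label{eqn:parameters2}
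n=\lceil A_1d\rceil,\quad \delta_0=\frac{h}{A_3d},\quad J=\lceil A_4L\rceil,\quad K=A_5\sqrt L,\quad \sigma=\frac1{A_6\sqrt L},\quad h=\frac1{A_7\sqrt d\,L^{9/2}},
\end{equation}
together with the constant $A_2$ in its last line. Each of $A_1,\dots,A_7$ is an absolute constant, large in terms of the preceding ones and of those in \eqref{eqn:parameters}.

\begin{algorithm}[tb]
\caption{\textsc{Cut}$(m,\Sigma)$ from function values}\label{alg:values}
\begin{algorithmic}[1]
\State Write $\tilde\varphi(y)=\tilde f(m+\Sigma y)$. Draw $\alpha>0$ with $\alpha^2$ uniform on $[\sigma^2,2\sigma^2]$, and set $y=\alpha z$
\State $a=5\delta_0+\max_{j\in[J]}\big\{\tilde\varphi(y+Khu_j)+\tilde\varphi(y-Khu_j)-2\tilde\varphi(y)\big\}$
\State Write $q(u)=\big(\tilde\varphi(y+hu)-\tilde\varphi(y-hu)\big)/(2h)$, and set $b_0=0$
\For{$i=1\to J$}
\State $b_i=b_{i-1}+\frac1n\sum_{j=1}^n\big(q(u_{ij})-b_{i-1}\cdot u_{ij}\big)u_{ij}$
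\EndFor
\State \Return $\hat g=\Sigma^{-1}b_J$, \ $s=A_2\sqrt d\,a/h$, \ $p=m+\Sigma y$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:values}
Let $f$ be convex and $M$-Lipschitz with a minimizer of norm at most $R$. Let $\tilde f$ be measurable with
\[
|\tilde f-f|\le\frac{c\,\eps}{d^{3/2}L^{9/2}} .
\]
Then AGS-CP with Algorithm~\ref{alg:values} evaluates $\tilde f$ at $O(d^2L^3)$ points, and its output satisfies $f(p)-f_*\le\eps$ with probability at least $0.9$.
\end{thm}

The proof is in Appendix~\ref{app:values}. At high accuracy, the number of evaluations is optimal up to logarithmic factors even for exact values~\cite{zhang}. The permitted perturbation is smaller than in Theorem~\ref{thm:main} by a factor of about $\sqrt d$, and we do not claim that it is optimal.

\section{Conclusion}

With suitably chosen smoothing matrices, a slightly perturbed star-convex function can be minimized with nearly as few gradients as a convex quadratic. In the error model \eqref{eqn:oracle}, this holds almost up to the error level at which the problem becomes intractable, and isotropic smoothing can need nearly $d$ times as many gradients.

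Two questions remain open. The first is whether the guarantee of Theorem~\ref{thm:main} can be achieved in polynomial time. The second is whether $\tilde O(d^2)$ function values suffice for convex functions with perturbations of size about $\eps/d$.

\appendix

\section{Proofs of Background Results}\label{app:background}

\begin{proof}[Proof of Lemma~\ref{lem:lewis}]
The map $A\mapsto\int\|Ay\|\,d\mu$ is a norm on matrices. Therefore $\int\|Ay\|\,d\mu-\log|\det A|$ attains its minimum over invertible $A$. By the polar decomposition, we may take the minimizer to be positive definite, and we call it $\Sigma^{-1}$. Write $v=\Sigma^{-1}y$ and $\bar v=v/\|v\|$, with $\bar v=0$ when $v=0$. Differentiating along $(I_d+\tau E)\Sigma^{-1}$ for every matrix $E$ gives
\[
\int v\bar v^\top d\mu=I_d .
\]
Its trace is $\int\|v\|\,d\mu=d$, which implies $N(g)\le d\|\Sigma g\|$. The same identity gives $\Sigma g=\int(g\cdot y)\bar v\,d\mu$, so $\|\Sigma g\|\le N(g)\le S\|g\|$. Finally,
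\[
|g\cdot\Sigma z|\le\int|g\cdot y|\,|\bar v\cdot z|\,d\mu
\le N(g)\Big(\kappa+\frac1\varrho\int\|y\|\,|\bar v\cdot z|\,\mathbf 1_{\{|\bar v\cdot z|>\kappa\}}\,d\mu\Big).
\]
Part (b) follows because $\E|Z|\mathbf 1_{\{|Z|>\kappa\}}\le e^{-\kappa^2/2}$ for a standard normal $Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leader}]
Write $X=X(w)$ and $X_\pm=X(w\pm v)$. For $x\in\B$,
\[
U(x)-(w\pm v)\cdot x\ge U(X_\pm)-(w\pm v)\cdot X_\pm\ge V(w)\mp v\cdot X_\pm .
\]
Hence
\[
U(x)-w\cdot x-V(w)\ge\max\{v\cdot(x-X_+),\ v\cdot(X_--x)\}.
\]
Taking $x=X$ shows that $v\cdot X_-\le v\cdot X\le v\cdot X_+$. So the maximum is at least $|v\cdot(x-X)|-D_v(w)$, which is (a).

For (b), assume $v\ne0$ and let $Z=v\cdot G^{-1}w/s$, a standard normal variable. The law of $w\pm v$ has density $e^{\pm sZ-s^2/2}$ with respect to that of $w$. Therefore
\[
\E D_v(w)=\E\big[v\cdot(X-m)\;2e^{-s^2/2}\sinh(sZ)\big].
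\]
On $\{|Z|\le\kappa\}$ we use $2|\sinh(sZ)|\le2\kappa se^{\kappa s}$. The complement contributes at most
\[
2\|v\|\,\E\big[e^{s|Z|-s^2/2};|Z|>\kappa\big]=4\|v\|\,\Pp(Z+s>\kappa)\le4\|v\|e^{\kappa s-\kappa^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
Let $\mathcal L=\Delta-z\cdot\nabla$, and write $\|\cdot\|_2$ for the Gaussian $L^2$ norm. Expand $F=\sum_jF_j$ by Hermite degree. Then
\[
\psi=\sum_j2^{-j/2}F_j,\qquad \mathcal LF_j=-jF_j,\qquad \|\nabla F_j\|_2^2=j\|F_j\|_2^2 .
\]
Let $P=\sum_{j\le k}P_j$ be the truncation of $\psi$ at degree $k$. We have $\|\mathcal LP\|_2\le2e^B$. For some $k\le CB$, both $\|\mathcal L(\psi-P)\|_2$ and $\|\nabla(\psi-P)\|_2$ are at most $e^{-B}$. In the inequality
\[
\frac{|\mathcal L\psi|}{1+\|\nabla\psi\|}\le\frac{|\mathcal LP|}{1+\|\nabla P\|}+|\mathcal L(\psi-P)|+|\mathcal LP|\,\|\nabla(\psi-P)\|,
\]
the last two terms have total expectation at most $3$. It therefore suffices to treat $P$.

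Let $\chi(\phi)=P(z\cos\phi+z'\sin\phi)$. This is a trigonometric polynomial of degree at most $k$, and it is a stationary process in $\phi$. We have
\[
\chi'(0)=z'\cdot\nabla P(z),\qquad \E_{z'}\chi''(0)=\mathcal LP(z).
\]
Differentiating $\E\chi(\phi)\chi(0)=\sum_j\|P_j\|_2^2\cos^j\phi$ four times gives
\[
\E\chi''(0)^2=\sum_j(3j^2-2j)\|P_j\|_2^2\le12e^{2B}.
\]
The circle splits into at most $2k$ arcs on which $\chi'$ is monotone. On each arc the integral of $|\chi''|/(1+|\chi'|)$ is at most $2\log(1+\max|\chi'|)$. Also $\max|\chi'|\le\int_0^{2\pi}|\chi''|$, since $\chi'$ vanishes somewhere. Stationarity and Jensen's inequality now give
\[
\E\,\frac{|\chi''(0)|}{1+|\chi'(0)|}\le\frac{2k}\pi\log\big(1+8\pi e^B\big)\le CB^2 .
\]
Except with probability $2e^{-9B/2}$, we have $1+|\chi'(0)|\le3\sqrt B\,(1+\|\nabla P(z)\|)$. Using the Cauchy--Schwarz inequality on the exceptional event, we obtain
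\[
\E\,\frac{|\mathcal LP|}{1+\|\nabla P\|}\le\E\,\frac{|\chi''(0)|}{1+\|\nabla P(z)\|}\le CB^{5/2}+\big(12e^{2B}\cdot2e^{-9B/2}\big)^{1/2}.\qedhere
\]
\end{proof}

\section{Proofs of AGS-CP}\label{app:main}

We keep the normalization $R=\eps=1$. The minimizer in line~3 of Algorithm~\ref{alg:cp} is unique for almost every $w$, because the minimum value is concave in $w$. We take $C_1$ so large that $\kappa\ge1$ and $8\sqrt d\,e^{-\kappa^2/2}\le\theta r$.

Fix a round and drop its index. Write $Y=X-m$ with $X\sim\pi$, and $N^\pi(g)=\E|g\cdot Y|$. Then
\[
N(g)=N^\pi(g)+\sqrt{2/\pi}\,\big(\|g\|_{G^{-1}}^2+r^2\|g\|^2\big)^{1/2},
\]
so that
\begin{equation}\label{eqn:norms}
\max\{\|g\|_{G^{-1}},\,r\|g\|\}\le2N(g),\qquad N(g)\le N^\pi(g)+\|g\|_{G^{-1}}+r\|g\| .
\end{equation}
Since $G\succeq I_d$, Lemma~\ref{lem:lewis} applies with $S\le4\sqrt d$ and $\varrho=r/2$. It gives
\begin{equation}\label{eqn:width}
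\|\Sigma\|\le4\sqrt d,\qquad \E W(z)\le2\kappa .
\end{equation}

The following proposition isolates what we need from \textsc{Cut}.

\begin{prop}\label{prop:master}
Suppose that in every round there are a decomposition $\hat g=g^\circ+e$ and a random variable $\Gamma\ge0$ such that, conditionally on the earlier rounds,
\begin{enumerate}[(i)]
\item $\E\,\omega\big(g^\circ\cdot(\xs-m)+\Gamma\big)_+\le\theta$ and $\E\,\omega\big(f(p)-f_*\big)=\E\,\omega\Gamma$;
\item $\E\,\omega|e\cdot v|\le\theta\|\Sigma^{-1}v\|/d$ for every fixed $v\in\R^d$;
\item $\E\,\omega s\le\theta$ and $\E\|g^\circ\|\le4e^L$.
\end{enumerate}
Then the output of Algorithm~\ref{alg:cp} satisfies $f(p_\tau)-f_*\le1$ with probability at least $0.9$.
\end{prop}

\begin{proof}
In this proof, $C$ does not depend on $\theta$, $C_1$ or $C_2$. We use the potential
\[
\Phi_t=\E_{w\sim\mathcal N(0,G_t)}\min_{x\in\B}\{U_t(x)-w\cdot x\}.
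\]
It satisfies $\Phi_1\ge-\sqrt d$ and $\Phi_{T+1}\le U_{T+1}(\xs)$.

\emph{Step 1: growth of the potential.} We claim that, for every outcome of round $t$,
\begin{equation}\label{eqn:growth}
\Phi_{t+1}-\Phi_t\ge\tfrac14N^\pi(g)-C\theta\lambda .
\end{equation}
Let $w\sim\mathcal N(0,G)$ and $\xi\sim\mathcal N(0,1)$ be independent, so that $w+\xi g\sim\mathcal N(0,G_{t+1})$. Since $\E\xi=0$, we have $\Phi_{t+1}=\E\min_x\{U(x)-w\cdot x+\ell_\xi(x)\}$, where
\[
\ell_\xi(x)=(1-\xi)\,g\cdot(x-m)+\tfrac12|g\cdot(x-m)|-\tfrac\beta d\|\Sigma^{-1}(x-m)\| .
\]
Put $v_1=(4+2|\xi|)g$ and $v_2=(3\beta/d)\Sigma^{-1}u$, with $u$ independent of $(w,\xi)$. For $X=X(w)$,
\[
\ell_\xi(x)\ge\ell_\xi(X)-\tfrac12|v_1\cdot(x-X)|-\tfrac12\E_u|v_2\cdot(x-X)| .
\]
Average Lemma~\ref{lem:leader}(a) over $v=v_1$ and $v=v_2$, with weight one half each, and add this inequality. The terms containing $x-X$ cancel, and we get
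\begin{equation}\label{eqn:step}
\Phi_{t+1}-\Phi_t\ge\E\ell_\xi(X)-\tfrac12\E D_{v_1}-\tfrac12\E D_{v_2}.
\end{equation}
Because $\E Y=0$ and $\E\|\Sigma^{-1}Y\|\le d$, the first term is at least $\frac12N^\pi(g)-\beta$.

By construction $N(g)\le\lambda$. So \eqref{eqn:norms} gives $\kappa\|g\|_{G^{-1}}\le2\theta$ and $\|g\|\le2\lambda/r$. Averaging Lemma~\ref{lem:leader}(b) over $\xi$ yields
\[
\E D_{v_1}\le C\theta N^\pi(g)+C(\lambda/r)e^{-\kappa^2/2}\le C\theta N^\pi(g)+C\theta\lambda .
\]

For $v_2$, let $Y'\sim\mathcal N(0,G^{-1}+r^2I_d)$. Lemma~\ref{lem:lewis}(a) gives $\E\|\Sigma^{-1}Y'\|\le d$. Every centered Gaussian vector $Z$ satisfies $\E\|Z\|^2\le2(\E\|Z\|)^2$, so
\[
\E\|v_2\|_{G^{-1}}^2+r^2\E\|v_2\|^2=(3\beta/d)^2\,\E\|\Sigma^{-1}Y'\|^2\le18\beta^2 .
\]
Such a vector also satisfies $\E\exp\big(\|Z\|^2/(4\E\|Z\|^2)\big)\le\sqrt2$. As $\kappa\beta\le1$, it follows that $\E\exp(4\kappa\|v_2\|_{G^{-1}})\le C$. Lemma~\ref{lem:leader}(b) and the Cauchy--Schwarz inequality in $u$ now give
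\[
\E D_{v_2}\le C(\beta/d)\,\E\|\Sigma^{-1}Y\|+C(\beta/r)e^{-\kappa^2/2}\le C\beta .
\]
For small $\theta$, these estimates and \eqref{eqn:step} prove \eqref{eqn:growth}.

\emph{Step 2: the value at the minimizer.} Let $y_*=\xs-m$. Then $g\cdot y_*\le\lambda\omega(Q-\Gamma)$, where
\[
Q=(g^\circ\cdot y_*+\Gamma)_++|e\cdot y_*| .
\]
The function $a\mapsto a+\frac12|a|$ is increasing and subadditive. Hence
\[
U_{t+1}(\xs)-U_t(\xs)\le\tfrac32\lambda\omega Q-\tfrac12\lambda\omega\Gamma-\tfrac\beta d\|\Sigma^{-1}y_*\| .
\]
By (i), (ii) and $\beta=2\theta\lambda$, the conditional expectation of the right side is at most $\frac32\theta\lambda-\frac12\lambda\E\,\omega\Gamma$. Summing over $t$ and comparing with \eqref{eqn:growth}, we find
\begin{equation}\label{eqn:sum}
\E\sum_{t=1}^T\Big(\tfrac14N_t^\pi(g_t)+\tfrac12\lambda\omega_t\Gamma_t\Big)\le\sqrt d+C\theta\lambda T .
\end{equation}

\emph{Step 3: the other parts of the norm.} We have $\|g_t\|_{G_t^{-1}}\le1$ and $\|g_t\|\le1/r$. The identity $\det G_{t+1}=(1+\|g_t\|_{G_t^{-1}}^2)\det G_t$ therefore gives
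\[
\sum_{t=1}^T\|g_t\|_{G_t^{-1}}\le\sqrt{2T\log\det G_{T+1}}\le\sqrt{2Td\log(1+T/r^2)} .
\]
For large $C_2$, this quantity and $\sqrt d$ are both at most $\theta\lambda T$.

Integrating (ii) against $\mu$ gives $\E\,\omega N(e)\le\theta$. So \eqref{eqn:norms} and (iii) imply
\[
\E\,r\|g\|\le\lambda\big(r\E\|g^\circ\|+2\E\,\omega N(e)\big)\le3\theta\lambda .
\]
Together with \eqref{eqn:norms} and \eqref{eqn:sum}, this shows that $\E\sum_tN_t(g_t)\le C\theta\lambda T$ and $\E\sum_t\omega_t\Gamma_t\le C\theta T$.

Finally, $1-\omega_t=\omega_ts_t+N_t(g_t)/\lambda$. For the uniform index $\tau$ we conclude that
\[
\E(1-\omega_\tau)\le C\theta,\qquad \E\,\omega_\tau\big(f(p_\tau)-f_*\big)\le C\theta .
\]
By Markov's inequality, both of these nonnegative variables are at most $1/2$ with probability at least $1-4C\theta\ge0.9$. On that event $f(p_\tau)-f_*\le1$.
\end{proof}

From now on $\theta$, $C_1$ and $C_2$ are fixed, and constants may depend on them.

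\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify the conditions of Proposition~\ref{prop:master} for \eqref{eqn:cut}, with
\[
g^\circ=\nabla f_{\sigma\Sigma}(x),\qquad \Gamma=f_{\sigma\Sigma}(x)-f_* .
\]
Take $c=\theta c_1$ in the theorem. Then \eqref{eqn:oracle} gives $\|\Sigma e\|\le\delta/\sigma\le\theta/d$, which proves (ii). Condition (iii) holds because $s=0$ and, by \eqref{eqn:class} and \eqref{eqn:width},
\[
\E\|g^\circ\|\le M\,\E(1+\|p\|)\le10dM\le4e^L .
\]
The equality in (i) holds because $u$ is independent of $z$ and $\hat g$.

It remains to bound the bias. Let $\psi(z)=\big(f_{\sigma\Sigma}(m+\sigma\Sigma z)-f(m)\big)/\sigma$. Then $\nabla\psi(z)=\Sigma g^\circ$, and Gaussian integration by parts gives $\Delta\psi(z)=\E_u[\nabla f(p)\cdot\Sigma u]$. Star-convexity implies
\[
\nabla f(p)\cdot(\xs-p)\le f_*-f(p)
\]
wherever $f$ is differentiable. Averaging this over $u$, with $p=m+\sigma\Sigma(z+u)$, we obtain
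\[
g^\circ\cdot(\xs-m)+\Gamma\le\sigma\big(z\cdot\nabla\psi+\Delta\psi\big)\le\sigma|\Delta\psi-z\cdot\nabla\psi|+2\sigma W(z)N(g^\circ).
\]
By Lemma~\ref{lem:lewis}(a), $N(e)\le\theta$, and so $1+\|\nabla\psi\|\le1+N(g^\circ)\le2/\omega$.

The function $\psi$ has the form required by Lemma~\ref{lem:laplace}, with $F(z)=\big(f(m+\sqrt2\sigma\Sigma z)-f(m)\big)/\sigma$. Since $\sigma\le1$, we have $|F(z)|\le\sqrt2M\|\Sigma z\|(2+\sqrt2\|\Sigma z\|)$. We may thus take $B=CL$, with $C$ independent of $c_1$. Lemma~\ref{lem:laplace} and \eqref{eqn:width} give
\[
\E\,\omega\big(g^\circ\cdot(\xs-m)+\Gamma\big)_+\le C\sigma L^{5/2}+8\sigma\kappa .
\]
This is at most $\theta$ when $c_1$ is small. Each of the $T=O(dL^2)$ rounds makes one call.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

In both proofs the function is random. Averaging over it then gives a fixed function for the given algorithm.

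\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let $A=2/\delta\ge4$ and $\varrho=\sqrt{1+1/A}$, and let $\xs$ be uniform on the unit sphere. Define
\[
f_0(x)=A\|x\|^2-A(\|x\|-3)_+^2,\qquad k(x)=A(\varrho-\|x-\xs\|)_+^2,\qquad f=f_0-k .
\]
On $\{\|x\|<3\}$, which contains the support of $k$, the function $f$ is affine plus an increasing convex function of $\|x-\xs\|$. Off the support of $k$ it equals the convex function $f_0$. Hence $f$ is convex, and it inherits the Lipschitz constant $6A$ of $f_0$. Near $\xs$,
\[
f(x)=-1+2A\big(\varrho\|x-\xs\|+\xs\cdot(x-\xs)\big),
\]
so $\xs$ is a minimizer and $f_*=-1$.

Fix $x$, and let $\gamma$ be the cosine of its angle with $\xs$, with $\gamma=0$ if $x=0$. Then $\|x-\xs\|\ge1-\gamma^2$, so $k(x)\le A(\frac1{2A}+\gamma^2)^2$. Concentration on the sphere gives
\[
\Pp\big(k(x)>1/A\big)\le2e^{-d/(4A)} .
\]
Moreover $k\le2A$ everywhere. For a fixed query $(x,\Sigma)$ we thus have
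\[
\E_uk(x+\Sigma u)^2\le A^{-2}+4A^2\,\Pp_u\big(k(x+\Sigma u)>1/A\big).
\]
By Markov's inequality, this exceeds $\delta^2=4A^{-2}$ with probability at most $3A^4e^{-d/(4A)}$ over $\xs$. Otherwise, \eqref{eqn:error} shows that $\nabla(f_0)_\Sigma(x)$ is a valid answer.

Let the oracle give this answer whenever it is valid, and the exact one otherwise. The run of the algorithm on $f_0$ is independent of $\xs$. So, except with probability $3(T+1)A^4e^{-d/(4A)}$, the run on $f$ coincides with it and its output satisfies $f(p)\ge-k(p)\ge-1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Let $n=\lfloor(d-1)/2\rfloor$. We write points as $(x_0,x)\in\R\times\R^{2n}$, and $f$ ignores a remaining coordinate if there is one. Set
\[
\eta=\frac\delta2,\qquad \Lambda=\frac{600d^2}\eta,\qquad \sigma_0=\frac\eta{2\Lambda\sqrt d},\qquad M=\frac{8\Lambda^3}{\sigma_0\delta^2}.
\]
Let $P$ be a uniformly random orthogonal projection of rank $n$ on $\R^{2n}$, and let $\xs$ be a uniform unit vector in $\ker P$. Define
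\[
F_0(x)=2\Lambda(\|x\|-1)_+,\qquad F(x)=\max\{F_0(x),\Lambda\|Px\|,\|x-\xs\|\},\qquad f(x_0,x)=\max\{M|x_0|,F(x)\}.
\]
Then $f$ is convex and $M$-Lipschitz, with minimum $0$ at $(0,\xs)$. The function $F$ is $2\Lambda$-Lipschitz. It equals $F_0$ for $\|x\|\ge2$, and it is at most $2\Lambda$ for $\|x\|\le2$.

\emph{The oracle.} Consider a query at $(x_0,x)$ with matrix $\sigma I_d$.

If $\sigma>\sigma_0$, answer with the smoothed gradient of $(y_0,y)\mapsto\max\{M|y_0|,F_0(y)\}$. This function differs from $f$ by at most $2\Lambda$, and only where $|y_0|\le2\Lambda/M$. That set has Gaussian mass at most $2\Lambda/(M\sigma_0)$, so the answer is valid by \eqref{eqn:error}.

If $\sigma\le\sigma_0$, answer with the smoothed gradient of $(y_0,y)\mapsto\max\{M|y_0|,a\}$, where $a$ is a number within $\eta$ of $F(x)$. By \eqref{eqn:error}, the error is at most $\eta+2\Lambda\sigma\sqrt d\le\delta$. When $\|x\|>2$ we take $a=F_0(x)$. Otherwise we take $a=\eta\lfloor F(x)/\eta+\upsilon\rfloor$, with a fresh uniform $\upsilon\in[0,1]$.

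Each query thus has at most $B=2\Lambda/\eta+2$ possible answers, from a list that does not depend on $P$ or $\xs$.

\emph{A modified run.} Treat the output as query number $T+1$, where $T+1\le d^2$. We maintain a $P$-invariant subspace $E$, initially zero. Given a query $x$, let $x'$ be its component orthogonal to $E$. If $\|Px'\|<\|x'\|/2$, we call the query a \emph{discovery} and add $x'$ and $Px'$ to $E$. After this update, write $x=x_E+x'$ with $x_E\in E$ and $x'\perp E$. Now $\|Px\|\ge\|Px'\|\ge\|x'\|/2$ in all cases.

The modified run replaces $\|x-\xs\|$ by $\|x_E-\xs\|$ in $F(x)$. For $\|x\|\le2$, both quantities are at most $3$. So the replacement changes nothing if $\|x'\|>6/\Lambda$, and otherwise it changes $F(x)$ by at most $6/\Lambda=\eta/(100d^2)$. With the same variables $\upsilon$, the two runs agree with probability at least $0.99$.

\emph{There are few discoveries.} Let $k=\lfloor n/100\rfloor$, and fix vectors $x_1,\dots,x_k$. Suppose the first $j<k$ of them are successive discoveries. Given $Px_1,\dots,Px_j$, the restriction of $P$ to $E^\perp$ is almost surely a uniform projection of rank $n-j$ in dimension $2(n-j)$. Let $Z_1,Z_2$ be independent $\chi^2$ variables with $n-j$ degrees of freedom. Then $x_{j+1}$ is a discovery with conditional probability at most
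\[
\Pp(Z_2>3Z_1)\le\E e^{(Z_2-3Z_1)/6}=(3/4)^{(n-j)/2}\le e^{-n/8}.
\]
Given the random seed of the algorithm, its queries are determined by the answers. A union bound over answer sequences and over the times of the first $k$ discoveries shows that $k$ discoveries occur with probability at most $B^T(T+1)^ke^{-nk/8}$. This is at most $0.01$ if $T\le cd^2/\log(d/\delta)$ and $d$ is large.

\emph{The minimizer stays hidden.} Condition on $P$, the seed, and the variables $\upsilon$. The modified run depends on $\xs$ only through its inner products with orthonormal vectors of $\ker P$. There is one vector for each discovery, and each is determined by the earlier inner products. By rotation invariance, the squares of the first $k$ inner products have total expectation at most $k/n\le0.01$. Their sum is therefore at most $1/2$ with probability at least $0.98$.

When all three events hold, the projection of $\xs$ onto the final $E$ has squared norm at most $1/2$. The output then has $\|x_E-\xs\|\ge1/\sqrt2$, so $f\ge F>1/2$ there. This happens with probability at least $0.96$.
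\end{proof}

\section{Proofs of the Zero-Order Result}\label{app:values}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
The algorithm makes $O(TJn)=O(d^2L^3)$ evaluations. We choose $c$ so that $|\tilde f-f|\le\delta_0$, and we verify the conditions of Proposition~\ref{prop:master}.

The function $\varphi(y)=f(m+\Sigma y)$ is convex, and it is $4\sqrt dM$-Lipschitz by \eqref{eqn:width}. At the random point $y=\alpha z$ define
\[
b=\nabla\varphi(y),\qquad H(v)=\varphi(y+v)+\varphi(y-v)-2\varphi(y),\qquad a^\circ=\delta_0+\big(\E_uH(2hu)^4\big)^{1/4}.
\]
The function $H$ is convex, even and zero at the origin, and
\begin{equation}\label{eqn:a}
\delta_0\le a-\max_jH(Khu_j)\le9\delta_0 .
\end{equation}
We take $b^\circ=\E_u\nabla\varphi(y+hu)$, $g^\circ=\Sigma^{-1}b^\circ$ and $\Gamma=\varphi(y)-f_*$. Then $\|g^\circ\|\le M$ and $\Gamma=f(p)-f_*$. We write $\E_y$ for expectation conditional on $(\alpha,z)$.

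\emph{Step 1: the measured curvature is rarely too small.} We claim that
\begin{equation}\label{eqn:ratio}
\E_y\big[a^\circ/a\big]\le4 .
\end{equation}
By \eqref{eqn:a}, the symmetric convex set $\mathcal K=\{v:H(Khv)\le a\}$ has Gaussian measure at least $3/4$, except with probability $(3/4)^J$. In that case $\mathcal K\supseteq\B$, because a symmetric slab of half-width one has measure less than $3/4$. Hence $\frac K2\mathcal K\supseteq\mathcal K+(\frac K2-1)\B$, and Gaussian concentration gives
\[
\Pp_u\big(H(2hu)>a\big)\le e^{-(K/2-1)^2/2}.
\]
The Lipschitz bound gives $H(2hu)\le e^{CL}\delta_0\|u\|$, where $C$ depends on $A_3$ but not on later constants. For large $A_5$ we therefore have $a^\circ\le3a$ in this case. For large $A_4$, the exceptional case contributes at most $1$ to \eqref{eqn:ratio}.

\emph{Step 2: condition (ii).} By convexity, $|q(u)-b\cdot u|\le(H(hu)/2+\delta_0)/h$. So the $L^4$ norm of $q(u)-b\cdot u$ is at most $a^\circ/h$. With $\tilde b=\E_u[q(u)u]$, it follows that
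\[
\|\tilde b-b\|\le a^\circ/h,\qquad \|b^\circ-b\|\le a^\circ/h,\qquad \|\tilde b-b^\circ\|\le\delta_0/h .
\]
Given $b_{i-1}$, the vector $b_i$ has mean $\tilde b$. For every unit vector $v$, the Cauchy--Schwarz inequality bounds the conditional variance of $b_i\cdot v$ by
\[
\frac1n\E_u\big[(q(u)-b_{i-1}\cdot u)^2(u\cdot v)^2\big]\le\frac1{2d}\Big(\|b_{i-1}-\tilde b\|^2+(a^\circ/h)^2\Big),
\]
provided that $A_1$ is large. Sum this over an orthonormal basis and iterate. Since $\|\tilde b\|\le e^{CL}a^\circ/h$, we get $\E_y\|b_{J-1}-\tilde b\|^2\le2(a^\circ/h)^2$ for large $A_4$. One more step gives
\[
\E_y|(b_J-\tilde b)\cdot v|\le\frac{2a^\circ}{h\sqrt d}.
\]
We have $\omega\le\min\{1,1/s\}$, and $s$ is conditionally independent of $b_J$. Using \eqref{eqn:ratio} and $\Sigma e=b_J-b^\circ$, we conclude that, for every $v$,
\[
\E_y\,\omega|e\cdot v|\le\Big(\frac8{A_2}+\frac1{A_3}\Big)\frac{\|\Sigma^{-1}v\|}d\le\frac{\theta\|\Sigma^{-1}v\|}d .
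\]
This is (ii). Integrating it against $\mu$, and using \eqref{eqn:ratio} again, we also obtain
\begin{equation}\label{eqn:aux}
\E_y\,\omega N(g^\circ)\le2,\qquad \E_y\,\omega a^\circ\le\frac{4h}{A_2\sqrt d}.
\end{equation}

\emph{Step 3: condition (i).} Average the subgradient inequality for $\varphi$ at the points $y+hu$, and use $\E_u\varphi(y+hu)\ge\varphi(y)$. This gives
\[
g^\circ\cdot(\xs-m)+\Gamma\le b^\circ\cdot y+\E_u\big[\nabla\varphi(y+hu)\cdot hu\big].
\]
The last term is at most $\E_u[\varphi(y+2hu)-\varphi(y+hu)]\le\frac12\E_uH(2hu)\le a^\circ$. Also $|b^\circ\cdot y|\le\sqrt2\sigma W(z)N(g^\circ)$. By \eqref{eqn:width} and \eqref{eqn:aux}, the expectation in (i) is at most $6\sigma\kappa+4h/A_2$. This is at most $\theta$ for large $A_6$ and $A_7$.

\emph{Step 4: second differences are usually small.} Let $Q=1+|b\cdot y|/\sigma+\|b\|$. We claim that
\begin{equation}\label{eqn:small}
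\Pp\big(H(Khu)>CL^4h^2Q\big)\le\frac\theta{8J},
\end{equation}
where $C$ does not depend on $A_7$.

To prove this, we generate $y$ in another way. Let $\alpha_0^2$ be uniform on $[0,2\sigma^2]$ and $\tau$ uniform on $[0,\sigma/2]$, independently. Set
\[
y=\alpha_0z_0+\tau z',\qquad \alpha^2=\alpha_0^2+\tau^2 .
\]
The event $\mathcal A=\{\sigma^2\le\alpha^2\le2\sigma^2\}$ has probability $1/2$. Conditionally on $\mathcal A$, the pair $(\alpha,y)$ has the same law as in Algorithm~\ref{alg:values}.

The function $\chi(\tau)=\varphi(\alpha_0z_0+\tau z')$ is convex, and $\chi'(\tau)=b\cdot z'$ almost surely. Put $I=\chi'(\tau+2Kh)-\chi'(\tau-2Kh)$. Then $H(2Khz')\le2KhI$. Since $\arsinh'(x)\ge1/(1+|x|)$, we also have
\[
\min\Big\{1,\frac I{1+|\chi'(\tau)|}\Big\}\le2\big(\arsinh\chi'(\tau+2Kh)-\arsinh\chi'(\tau-2Kh)\big).
\]
The function $\arsinh\chi'$ is nondecreasing, and by the Lipschitz bound its total increase has expectation at most $CL$. Averaging over $\tau$, the right side has expectation at most $CKhL/\sigma$. For large $A_7$, Markov's inequality therefore gives
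\[
I\le\frac{CKhL^2}\sigma\big(1+|b\cdot z'|\big)
\]
except with probability $\theta/(32J)$.

Given $(\alpha,\tau,y)$, the vector $z'$ is Gaussian with mean $\tau y/\alpha^2$ and covariance $(1-\tau^2/\alpha^2)I_d$. On $\mathcal A$, and for large $A_5$, we thus have $1+|b\cdot z'|\le KQ$ except with conditional probability $\theta/(32J)$. As $K^3L^2/\sigma\le CL^4$, this shows that
\[
\Pp\big(H(2Khz')>CL^4h^2Q\mid\mathcal A\big)\le\frac\theta{8J}.
\]
The sublevel sets of $H$ are symmetric and convex. Anderson's inequality states that translating such a set cannot increase its measure under a centered Gaussian. So, given $(\alpha,\tau,y)$, removing the mean of $z'$ does not increase the probability above. Since $2\sqrt{1-\tau^2/\alpha^2}\ge1$ on $\mathcal A$, and $H$ is nondecreasing along rays, \eqref{eqn:small} follows.

\emph{Step 5: condition (iii).} From $\|b-b^\circ\|\le a^\circ/h$ and Lemma~\ref{lem:lewis},
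\[
Q\le1+\big(\sqrt2W(z)+1\big)N(g^\circ)+\big(\sqrt2\|z\|+1\big)a^\circ/h .
\]
By \eqref{eqn:width} and \eqref{eqn:aux}, $\E\,\omega Q\le C\sqrt L$. Apply Markov's inequality to this bound, and a union bound over $j\in[J]$ to \eqref{eqn:small}. With probability at least $1-\theta/4$, \eqref{eqn:a} then gives
\[
\omega s\le\frac{A_2\sqrt d}h\big(9\delta_0+CL^{9/2}h^2\big)\le\frac{9A_2}{A_3}+\frac{CA_2}{A_7}\le\frac\theta2 .
\]
Since $\omega s\le1$ always, $\E\,\omega s\le\theta$. All conditions of Proposition~\ref{prop:master} hold, which proves the theorem.
\end{proof}

\end{document}
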